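# The Limits of Sign Correction in the Rank-Restricted Soft SVD Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rank-Restricted Soft SVD algorithm alternates ridge regressions with thin SVDs. Panagoda, Berry and Antil showed that the signs in these SVDs must be chosen consistently, proposed a rule for choosing them, and derived linear rates for the singular subspaces and singular values. We determine how much any choice of signs can achieve. We work in exact arithmetic, with the usual random start and rank restriction $r\ge2$, on $n\times m$ inputs of rank between $r+1$ and $n-r$ whose $r$-th singular value exceeds both the next one and the threshold. On each such input their algorithm almost surely has error $O(k^{-2})$ after $k$ iterations, and on an explicit $5\times3$ matrix no choice of signs does better. On a fixed class of well-conditioned inputs whose leading singular values are at least $\delta\ge 0$ apart, the worst-case number of iterations for tolerance $\varepsilon$ is of order $\min\{1/\varepsilon,\log(1/(\varepsilon\delta))\}$, with constants depending on the dimensions and the confidence level. Again no choice of signs does better. Finally, when the same update is used for matrix completion, a single missing entry can prevent convergence to the minimizer, almost surely and for every choice of signs.

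**Key words.** soft SVD, sign ambiguity, lower bounds, resonance, matrix completion

**AMS subject classifications.** 65F55, 65F15, 15A83

## 1. Sign Selection in the Rank-Restricted Soft SVD

Given $X\in\mathbb R^{n\times m}$, a rank $r$ and a parameter $\lambda>0$, the Rank-Restricted Soft SVD (RRSS) is the problem

$$\min_{A\in\mathbb R^{n\times r},\,B\in\mathbb R^{m\times r}}\ \tfrac12\|X-AB^\top\|_F^2+\tfrac\lambda2\left(\|A\|_F^2+\|B\|_F^2\right).\tag{1.1}$$

An optimal product $Z_*=AB^\top$ is obtained by keeping the $r$ largest singular values $s_i$ of $X$ and replacing them by $(s_i-\lambda)^+$. Hastie et al. [9] compute it by alternating ridge regressions, each followed by a thin SVD. Panagoda, Berry and Antil [12] observed that the arbitrary signs in these SVDs (see also [3]) can keep $AB^\top$ away from $Z_*$. Algorithm 1.1 shows the iteration with the signs left free.

> **Algorithm 1.1** (RRSS with sign selection)
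>
> **Inputs:** $X$, $r$, $\lambda$ and a tolerance $\varepsilon$. **Outputs:** $A$ and $B$.
>
> Set $\Sigma=I$ and $A=U_0$, a uniformly random $n\times r$ matrix with orthonormal columns. Repeat:
>
> 1. Find the SVD $X^\top A\,\Sigma^{1/2}(\Sigma+\lambda I)^{-1}=Q\Sigma_+R^\top$ and choose a diagonal sign matrix $W$. Set $\Sigma\leftarrow\Sigma_+$ and $B\leftarrow QW\Sigma^{1/2}$.
> 2. Find the SVD $XB\,\Sigma^{1/2}(\Sigma+\lambda I)^{-1}=Q\Sigma_+R^\top$ and choose a diagonal sign matrix $W$. Set $\Sigma\leftarrow\Sigma_+$ and $A\leftarrow QW\Sigma^{1/2}$.
>
> Stop when the relative change $\Delta_k$ in (1.4) is at most $\varepsilon$.

The Modified RRSS algorithm of [12] takes $W=\operatorname{diag}(\operatorname{sign}(R^\top\vec1))$. We call this the *column-sum rule*, and allow either sign when a sum is zero. It is shown in [12] that the first $\ell$ columns approach their limiting subspace at the rate $(s_{\ell+1}/s_\ell)^{2k}$, and linear convergence of the singular values is deduced from this. The analysis of the full matrix completion method of [9] is left there as future work.

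The rate in [12] degenerates when two of the leading singular values are close. This could be an artifact of the proof, since $Z_*$ is insensitive to such gaps, and so are the usual error bounds for subspace iteration [8]. On the other hand, Jia and Stewart [10] showed that Ritz vectors need a separation condition even when the subspace converges. In distributed eigenspace estimation, Charisopoulos, Benson and Damle [5] replace sign fixing by an orthogonal alignment when $r>1$. These works suggest that signs may not be enough, but they give no rates for Algorithm 1.1. We know of no earlier lower bound for it that allows arbitrary signs.

Our lower bounds concern algorithms which, like that of [12], discard $R$ once the signs are chosen. They do not concern the output of the extra final SVD in [9, Algorithm 2.1], or implementations that multiply the other factor by $R$.

### 1.1. The Iteration

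Let $p=\operatorname{rank}X$, and let $X=USV^\top$ with $S=\operatorname{diag}(s_1\ge\dots\ge s_p)$. In Sections 2–4 we assume

$$2\le r<p\le n-r,\qquad s_r>\max\{s_{r+1},\lambda\}.\tag{1.2}$$

Put $f(\sigma)=\sigma/(\sigma+\lambda)$, $Q_0=U^\top U_0$ and $\Sigma_0=I$. In the singular bases of $X$, both steps of Algorithm 1.1 become the same half-step,

$$Q_{t+1}\Sigma_{t+1}R_{t+1}^\top=SQ_tf(\Sigma_t).\tag{1.3}$$

The left side is an SVD, with decreasing singular values and with the signs absorbed into $Q_{t+1}$ and $R_{t+1}$. After $k$ iterations the factors are $B_k=VQ_{2k-1}\Sigma_{2k-1}^{1/2}$ and $A_k=UQ_{2k}\Sigma_{2k}^{1/2}$. For $k\ge2$, the error and the stopping quantity of [12] are

$$e_k=\|A_kB_k^\top-Z_*\|,\qquad \Delta_k=\frac{\|A_k-A_{k-1}\|_{\max}}{\|A_k\|_{\max}}+\frac{\|B_k-B_{k-1}\|_{\max}}{\|B_k\|_{\max}},\tag{1.4}$$

where $\|\cdot\|$ is the spectral norm. Let $N_\varepsilon$ be the first $k\ge2$ with $\Delta_k\le\varepsilon$. Everything we prove about $N_\varepsilon$ also holds for the first $k\ge2$ with $e_k\le\varepsilon$.

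The law of $Q_0$ depends only on $n,p,r$, and it has a density because $p\le n-r$ [7, Chapter 7]. This is our only use of that inequality, so it can be dropped if $U_0$ is replaced by a standard Gaussian matrix.

### 1.2. Overview

In Section 2 we isolate the part of the iteration that does not depend on signs and show that it converges linearly. The remaining error is the rotation of the singular vectors from one half-step to the next.

In Section 3 we show that this rotation can be persistent. Theorem 3.2 gives $e_k\ge ck^{-2}$, almost surely and for all signs, when $r=2$, $\lambda=1$ and $X$ is a $5\times3$ matrix with singular values $4,4,2$. Theorem 3.3 treats a well-conditioned class of inputs whose leading singular values are at least $\delta$ apart. In fixed dimensions and at any fixed confidence level, its worst case requires

$$N_\varepsilon\ge c\min\left\{\frac1\varepsilon,\ \log\frac1{\varepsilon\delta}\right\}.$$

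In Section 4 we prove that the column-sum rule attains both bounds. The rate in [12] corresponds to about $\delta^{-1}\log(1/\varepsilon)$ iterations on this class. Thus the dependence on $\delta$ can be improved to a logarithm, but removing it raises the cost from $\log(1/\varepsilon)$ to $1/\varepsilon$.

In Section 5 we turn to matrix completion. Theorem 5.2 shows that for $r=2$, $\lambda=1$ and

$$X^\top=\begin{pmatrix}5&0&0&0\\ ?&4&0&0\end{pmatrix},$$

almost surely no choice of signs makes the iterates converge to the minimizer.

## 2. Convergence of the Sign-Free Quantities

Split $S=\operatorname{diag}(S_1,S_2)$ with $S_1$ of size $r\times r$, and set

$$D=S_1-\lambda I,\qquad H_*=D^{-1}=\operatorname{diag}(h_i),\qquad \mu=\lambda/s_r,\qquad x=(s_{r+1}/s_r)^2.$$

Almost surely the top $r\times r$ block of $Q_0$ is invertible. By (1.3), the range of $Q_t$ is then the range of

$$Y_t=\begin{pmatrix}I\\T_t\end{pmatrix},\qquad\text{where}\quad T_{t+1}=S_2T_tS_1^{-1}.\tag{2.1}$$

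Let $G_t=I+T_t^\top T_t$. For $t\ge1$ we have $Q_t=Y_tG_t^{-1/2}P_t$ with $P_t$ orthogonal, and we define

$$H_t=P_t\Sigma_t^{-1}P_t^\top,\qquad E_t=H_t-H_*,\qquad \xi_t=(T_t,E_t).$$

Then

$$Q_t\Sigma_t^2Q_t^\top=Y_tG_t^{-1/2}H_t^{-2}G_t^{-1/2}Y_t^\top.\tag{2.2}$$

This formula makes $(T,H)$, with $H\succ0$, an analytic chart for the positive semidefinite matrices of rank $r$ whose leading block is invertible. In this chart the signs disappear.

**Lemma 2.1.** *For $t\ge1$,*

$$G_{t+1}^{1/2}H_{t+1}^2G_{t+1}^{1/2}=S_1^{-1}G_t^{1/2}(I+\lambda H_t)^2G_t^{1/2}S_1^{-1}.\tag{2.3}$$

*The map $F:\xi_t\mapsto\xi_{t+1}$ is an analytic diffeomorphism onto its image, and $F(0)=0$. Its derivative at $0$ is diagonal. It multiplies $T_{ji}$ by $s_{r+j}/s_i$, and $E_{ij}$ by*

$$\mu_{ij}=\frac{h_i\lambda/s_j+h_j\lambda/s_i}{h_i+h_j}\in(0,\mu].$$

*Proof.* Multiply (1.3) by its transpose. Use (2.2), the identity $SY_t=Y_{t+1}S_1$, and $P_tf(\Sigma_t)P_t^\top=(I+\lambda H_t)^{-1}$. Inverting the leading block gives (2.3).

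Equations (2.1) and (2.3) can be solved analytically in either direction by taking positive square roots. Since $I+\lambda H_*=S_1H_*$, we have $F(0)=0$. Finally, $T$ enters (2.3) only quadratically, so the linearization of (2.3) is

$$(h_i+h_j)(E_{t+1})_{ij}=\lambda\,\frac{s_ih_i+s_jh_j}{s_is_j}\,(E_t)_{ij}.\qquad\square$$

We next bound $\xi_t$ from above and the eigenvalue gaps of $H_t$ from below. Write $\operatorname{gap}(H)$ for the smallest distance between two eigenvalues of $H$, counted with multiplicity.

**Lemma 2.2.** *Each $\xi_t$, $t\ge1$, has a density. Fix the dimensions, $\lambda$, a compact set $\mathcal S$ of positive spectra satisfying (1.2), and $\tau\in(0,1)$. There are an event $\mathcal G$, determined by $Q_0Q_0^\top$ and of probability at least $1-\tau$, and a constant $C\ge1$, such that the following hold for all $S\in\mathcal S$ and $t\ge1$.*

*(i) On $\mathcal G$, the pair $(T_t,H_t)$ stays in a fixed compact subset of the chart, and*

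$$\|T_t\|\le Cx^{t/2},\qquad \|E_t\|\le C\sum_{j=0}^t\mu^{t-j}x^j.$$

*(ii) For every $\gamma>0$, we have $\mathbb P(\mathcal G\text{ and }\operatorname{gap}(H_t)\le\gamma)\le C^t\gamma$.*

*Proof.* The map $Q\mapsto QQ^\top$ is a submersion from full-rank matrices onto the positive semidefinite matrices of rank $r$. Hence $Q_0Q_0^\top$ has a density in the chart. So does $Q_1\Sigma_1^2Q_1^\top=(1+\lambda)^{-2}SQ_0Q_0^\top S$, and by Lemma 2.1 so does each $\xi_t$.

Choose a compact subset of the chart, of probability at least $1-\tau$, on which the density of $Q_0Q_0^\top$ is bounded. Let $\mathcal G$ be the event that $Q_0Q_0^\top$ lies in it. Restricted to $\mathcal G$, the law of $\xi_1$ has compact support and bounded density, uniformly over $\mathcal S$.

The bound on $T_t$ follows from (2.1). For $J_t=G_t^{1/2}H_t^2G_t^{1/2}$, equation (2.3) reads

$$J_{t+1}=S_1^{-1}\left(G_t+2\lambda\,G_t\#J_t+\lambda^2J_t\right)S_1^{-1}.$$

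Here $G\#J=G^{1/2}(G^{-1/2}JG^{-1/2})^{1/2}G^{1/2}$ is the matrix geometric mean, which is monotone in both arguments [2, Chapter 4]. We have $I\preceq G_t\preceq g_t^2I$ with $g_t=1+O(x^t)$. Suppose that $a_t^2H_*^2\preceq J_t\preceq b_t^2H_*^2$, where $0<a_t\le1\le b_t$. Monotonicity gives

$$S_1^{-2}(I+\lambda a_tH_*)^2\preceq J_{t+1}\preceq S_1^{-2}(g_tI+\lambda b_tH_*)^2.$$

Since $(g+\lambda bh_i)/s_i=h_i\left[(1-\lambda/s_i)g+(\lambda/s_i)b\right]$, we may take

$$1-a_{t+1}=\mu(1-a_t),\qquad b_{t+1}-1=\mu(b_t-1)+g_t-1.$$

As $H_t$ is a smooth function of $(G_t,J_t)$, this proves (i).

On the compact set in (i), the Jacobian determinant of the injective map $F$ is bounded away from zero. Restricted to $\mathcal G$, the density of $\xi_t$ is therefore at most $C^t$. The part of that compact set where $\operatorname{gap}(H)\le\gamma$ has volume $O(\gamma)$, as one sees by integrating in eigenvalue and eigenvector coordinates. This proves (ii). $\square$

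In particular, almost surely every SVD in (1.3) is unique up to signs. On $\mathcal G$ we have $\|\xi_t\|\le C\sigma^t$, where we fix $\sigma<1$ larger than all values of $\mu$ and $\sqrt x$ on $\mathcal S$. Unless we say otherwise, constants in Sections 2–4 depend only on the dimensions, $\lambda$, $\mathcal S$ and $\tau$. They never depend on the signs. To prove an almost sure statement for one input, it suffices to prove it almost surely on $\mathcal G$, with $\mathcal S=\{S\}$, for every $\tau$.

Let $\Pi_i(H)$ be the projector onto the $i$-th eigenvector of $H$, in increasing order of the eigenvalues. Put

$$\beta_t=\sum_{i=1}^r\|\Pi_i(H_{t+1})-\Pi_i(H_t)\|,\qquad \nu_k=\max_{2k-3\le t\le2k}\|\xi_t\|.$$

**Lemma 2.3.** *On $\mathcal G$, for every choice of signs and every $k\ge2$,*

$$\min\{e_k,\Delta_k\}\ge c\|T_{2k}\|,\tag{2.4}$$

$$\min\{e_k,\Delta_k\}\ge c\min_{j=1,2}\|Q_{2k}-Q_{2k-j}\|-C\nu_k.\tag{2.5}$$

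*With the column-sum rule,*

$$e_k+\Delta_k\le C(\nu_k+\beta_{2k-3}+\beta_{2k-2}+\beta_{2k-1}).\tag{2.6}$$

*Proof.* Up to errors $O(\|\xi_t\|)$ we have $Q_t=\binom{P_t}{0}$ and $P_t\Sigma_tP_t^\top=D$, and also $\Sigma_t=D$ by Weyl's inequality. So $P_t$ commutes with $D$ and $S_1$ up to the same error, and

$$Q_tDQ_t^\top=\operatorname{diag}(D,0)+O(\|\xi_t\|),\qquad SQ_tf(\Sigma_t)=Q_tD+O(\|\xi_t\|).\tag{2.7}$$

Since $U^\top Z_*V=\operatorname{diag}(D,0)$, it follows that

$$e_k=\|(Q_{2k}-Q_{2k-1})D\|+O(\nu_k),\qquad \|A_k-A_{k-1}\|=\|(Q_{2k}-Q_{2k-2})D^{1/2}\|+O(\nu_k),\tag{2.8}$$

and similarly for $B_k$. Moreover $\Delta_k$ is comparable to $\|A_k-A_{k-1}\|+\|B_k-B_{k-1}\|$. This gives (2.5).

For (2.4), multiply on the left by the bounded matrix $(-T_{2k}\ \ I)$, which annihilates $Q_{2k}$. It sends $U^\top(A_kB_k^\top-Z_*)V$ to $(T_{2k}D\ \ 0)$. It sends $U^\top(A_k-A_{k-1})$ to $T_{2k}-T_{2k-2}$ times a matrix with bounded inverse. By (2.1), $|T_{2k}-T_{2k-2}|\ge(1-x)|T_{2k}|$ entrywise.

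For (2.6), let $\rho=\beta_t+\|\xi_t\|+\|\xi_{t+1}\|$. There is a sign matrix $W$ with $Q_{t+1}=Q_tW+O(\rho)$. By (1.3) and (2.7),

$$R_{t+1}^\top=\Sigma_{t+1}^{-1}Q_{t+1}^\top SQ_tf(\Sigma_t)=W+O(\rho).$$

The rule makes the column sums of $R_{t+1}$ nonnegative, so $W=I$ when $\rho$ is below a fixed constant. Hence $\|Q_{t+1}-Q_t\|\le C\rho$, a bound which is trivial for larger $\rho$. Now use (2.8). $\square$

*Remark 2.4.* If the other factor is multiplied by $R_{t+1}$, the product in singular coordinates becomes

$$Q_{t+1}\Sigma_{t+1}(Q_tR_{t+1})^\top=SQ_tf(\Sigma_t)Q_t^\top.$$

By (2.7) its error is $O(\sigma^t)$, uniformly over $\mathcal S$. The slow convergence below is therefore caused entirely by replacing $R_{t+1}$ with a sign matrix.

## 3. Rotation of the Singular Vectors

We now take $s_r=s$ and $s_{r-1}=s+\delta$. If $r>2$, we assume that $s_{r-2}-s_{r-1}$ is bounded below by a positive constant on $\mathcal S$. The rotation in the plane of coordinates $r-1$ and $r$ is conveniently described by complex numbers. For symmetric $H$ let $z(H)=H_{r-1,r-1}-H_{rr}+2\mathrm iH_{r-1,r}$, and put

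$$z_t=z(H_t),\qquad \omega_t=\big((Q_t)_{r-1,r}+\mathrm i(Q_t)_{rr}\big)^2,\qquad w_j=(T_0)_{j,r-1}+\mathrm i(T_0)_{jr}.$$

Also put $x_j=(s_{r+j}/s)^2$ and $h=1/(s-\lambda)$. Because of the square, $\omega_t$ does not depend on the signs. For every choice of signs,

$$\|Q_t-Q_{t'}\|\ge\tfrac12|\omega_t-\omega_{t'}|.\tag{3.1}$$

**Lemma 3.1.** *On $\mathcal G$, for $t\ge1$,*

$$z_{t+1}=\mu z_t+\frac h2\sum_{j=1}^{p-r}(1-x_j)x_j^tw_j^2+O\left(\delta+\|E_t\|^2+x^{2t}\right).\tag{3.2}$$

*If $z_t\ne0$, then*

$$\omega_t=z_t/|z_t|+O\left(\|\xi_t\|+\|E_t\|^2/|z_t|\right).\tag{3.3}$$

*Proof.* Let $\Gamma_t=T_t^\top T_t=O(x^t)$. By (2.3), $H_{t+1}$ is a smooth function of $H_t,\Gamma_t,\Gamma_{t+1}$ and $S_1$. Replacing $s_{r-1}$ by $s$ changes $S_1$, $H_*$ and every $\Gamma_t$ by $O(\delta)$, uniformly in $t$. So it suffices to prove (3.2) for $\delta=0$. On the last $2\times2$ block, the linear terms of (2.3) are then

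$$2hE_{t+1}+h^2\Gamma_{t+1}=2h\mu E_t+h^2\Gamma_t.$$

Since $z(\Gamma_t)=\sum_jx_j^tw_j^2$, Taylor's theorem gives (3.2).

Estimate (3.3) is trivial unless $\|E_t\|$ and $\|E_t\|^2/|z_t|$ are small. The last column $v$ of $P_t$ is an eigenvector for the largest eigenvalue $\theta$ of $H_t$. Partition $v$ and $H_t$ into blocks of sizes $r-2$ and $2$. Then $\theta I-H_{11}\succeq cI$, so

$$v_1=(\theta I-H_{11})^{-1}H_{12}v_2=O(\|E_t\|).$$

The matrix $\tilde H=H_{22}+H_{21}(\theta I-H_{11})^{-1}H_{12}$ satisfies $\tilde Hv_2=\theta v_2$. Also $\tilde H\preceq\theta I$, because $\theta I-\tilde H$ is a Schur complement of $\theta I-H_t\succeq0$. The top eigenvector $(\cos\phi,\sin\phi)$ of a symmetric $2\times2$ matrix satisfies $e^{2\mathrm i\phi}=z/|z|$. Since $z(\tilde H)=z_t+O(\|E_t\|^2)$, we obtain (3.3). $\square$

When $x_1=\mu$, the forcing in (3.2) decays at the same rate as the homogeneous solution. This is a resonance in the sense of Poincaré and Dulac. It produces a term $t\mu^t$, which does little harm to the singular values but makes the singular vectors settle slowly.

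**Theorem 3.2.** *Assume (1.2). Suppose that $s_{r-1}=s_r$ has multiplicity exactly two, that $s_{r+1}$ is simple, and that*

$$s_{r+1}^2=\lambda s_r.$$

*Then almost surely there is $c>0$, depending on $X$, $\lambda$ and $U_0$, such that $\min\{e_k,\Delta_k\}\ge ck^{-2}$ for all $k\ge2$ and every choice of signs.*

*Proof.* We work on $\mathcal G$. Here $\delta=0$ and $x=x_1=\mu$, while $x_j<\mu$ for $j\ge2$. Lemma 2.2 gives $\|E_t\|=O(t\mu^t)$. Dividing (3.2) by $\mu^{t+1}$ and summing, we find $a\in\mathbb C$ and $q<1$ such that

$$\mu^{-t}z_t=a+bt+O(q^t),\qquad b=\frac{h(1-\mu)}{2\mu}\,w_1^2.$$

Almost surely $b\ne0$. We claim that almost surely $\operatorname{Im}(a\bar b)\ne0$.

Consider two trajectories from $\mathcal G$ with the same sequence $T_t$, and hence the same $b\neq0$. Let $a,a'$ be their constants, and let $\tilde E_t$ be the difference of their matrices $H_t$. By Lemma 2.1 and the mean value theorem,

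$$(\tilde E_{t+1})_{ij}=\mu_{ij}(\tilde E_t)_{ij}+O(\sigma^t\|\tilde E_t\|_F).$$

Since $\mu_{ij}\le\mu$ and $\sum\sigma^t<\infty$, we have $\|\tilde E_t\|_F\le C\mu^{t-t_0}\|\tilde E_{t_0}\|_F$ for all $t\ge t_0\ge1$. On the last $2\times2$ block $\mu_{ij}=\mu$. Summing the increments of $\mu^{-t}z(\tilde E_t)$ therefore gives

$$a-a'=\mu^{-t_0}\left(z(\tilde E_{t_0})+O(\sigma^{t_0}\|\tilde E_{t_0}\|_F)\right).$$

Let $L$ be the traceless symmetric matrix supported on that block with $z(L)=\mathrm ib/|b|$. If $\tilde E_{t_0}=\ell L$ for some real $\ell\ne0$, then

$$\operatorname{Im}\big((a-a')\bar b\big)=\mu^{-t_0}\ell\,|b|\,\big(1+O(\sigma^{t_0})\big).$$

Fix $t_0$ so large that this cannot vanish. For each value of $T_{t_0}$ with $b\ne0$, the values of $H_{t_0}$ on trajectories from $\mathcal G$ with $\operatorname{Im}(a\bar b)=0$ then meet each line parallel to $L$ at most once. By Fubini's theorem, the corresponding values of $\xi_{t_0}$ form a null set. Since $\xi_{t_0}$ has a density, the claim follows.

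By (3.3), $\omega_t$ differs from $(a+bt)/|a+bt|$ by an exponentially small amount. For $j=1,2$, the sine of the angle between $a+bt$ and $a+b(t-j)$ is

$$\frac{j\,|\operatorname{Im}(a\bar b)|}{|a+bt|\,|a+b(t-j)|},$$

which is of order $t^{-2}$. So (3.1) and (2.5) prove the bound for all $k$ beyond an index that does not depend on the signs. For the remaining $k$, use (2.4) and $T_{2k}\ne0$. $\square$

### 3.1. Nearly Repeated Singular Values

Theorem 3.2 requires exact equalities among the singular values. To measure the cost of near equalities, we use a class on which the problem is otherwise easy. Fix $\lambda=1$, $r\ge2$ and $r+2\le p\le\min\{m,n-r\}$. For $0\le\delta\le1/r$, let $\mathcal K_\delta$ consist of the $n\times m$ matrices of rank $p$ with

$$s_1,\dots,s_r\in[16,32],\qquad s_{r+1},\dots,s_p\in[2,8],\qquad s_i-s_{i+1}\ge\delta\quad(i<r).$$

On this class $s_{r+1}/s_r\le1/2$ and $\lambda/s_r\le1/16$. Define

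$$\mathcal N(\varepsilon,\delta)=\min\left\{\frac1\varepsilon,\ \log\frac1{\varepsilon\delta}\right\},\qquad \mathcal N(\varepsilon,0)=\frac1\varepsilon.$$

**Theorem 3.3.** *For each $\tau\in(0,1)$ there is $c>0$, depending only on $\tau$ and $n,m,p,r$, with the following property. For all $0<\varepsilon\le1/2$ and $0\le\delta\le1/r$ there is $X\in\mathcal K_\delta$ such that, with probability at least $1-\tau$, every choice of signs has $N_\varepsilon\ge c\,\mathcal N(\varepsilon,\delta)$.*

*Proof.* For an integer $K\ge2$, take

$$s_{r-1}=16+\delta,\qquad s_r=16,\qquad s_{r+1}=8,\qquad s_{r+2}=8e^{-1/(2K)}.$$

Take $s_i=32-8i/r$ for $i\le r-2$, and $s_i=4$ for $i>r+2$. This spectrum belongs to $\mathcal K_\delta$. We have $x_1=1/4$ and $x_2=e^{-1/K}/4$, while $\mu$ and all other $x_j$ equal $1/16$.

Apply Lemma 2.2 with $\tau/2$ to the closure of this family of spectra. The law of $T_0$ has a density and does not depend on $X$. So there is $c_0>0$ such that, with probability at least $1-\tau$, the event $\mathcal G$ occurs and

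$$|\operatorname{Im}(w_1^2\bar w_2^2)|\ge c_0,\qquad |(T_0)_{1r}|\ge c_0.$$

We work on this event. Then $\|E_t\|\le C4^{-t}$ and $\|\xi_t\|\le C2^{-t}$, and (2.4) gives

$$\min\{e_k,\Delta_k\}\ge c4^{-k}.\tag{3.4}$$

Suppose first that $\delta\le256^{-K}$. For $1\le t\le2K$, the remainder in (3.2) and the terms with $j\ge3$ are $O(16^{-t})$. Solving the recurrence gives

$$4^tz_t=y_t+O(t4^{-t}),\qquad y_t=b_1+b_2e^{-t/K},\qquad b_j=\frac{h(1-x_j)}{2(x_j-\mu)}\,w_j^2.$$

The $b_j$ are bounded and $|\operatorname{Im}(b_1\bar b_2)|\ge c$. Since $\operatorname{Im}(y_t\bar b_2)=\operatorname{Im}(b_1\bar b_2)$, we have $c\le|y_t|\le C$. Hence (3.3) gives $\omega_t=y_t/|y_t|+O(2^{-t})$, an estimate which is trivial for bounded $t$. For $j=1,2$ and $j<t\le2K$,

$$|\operatorname{Im}(y_t\bar y_{t-j})|=\big(e^{-(t-j)/K}-e^{-t/K}\big)\,|\operatorname{Im}(b_1\bar b_2)|\ge c/K.$$

By (3.1) and (2.5), $\min\{e_k,\Delta_k\}\ge c/K-C4^{-k}$ for $2\le k\le K$. Adding a suitable multiple of (3.4) removes the negative term:

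$$\min\{e_k,\Delta_k\}\ge c_1/K\qquad(2\le k\le K).\tag{3.5}$$

Here $c_1>0$ is independent of $K$ and $\delta$.

Now let $K_0$ be the integer part of $\min\{c_1/(2\varepsilon),\ \log_{256}(1/\delta)\}$, and use the matrix with $K=\max\{K_0,2\}$. Then $N_\varepsilon\ge K_0+1$. This follows from (3.5) if $K_0\ge2$, and is trivial otherwise. In both cases (3.4) and $N_\varepsilon\ge2$ give $N_\varepsilon\ge c\log(1/\varepsilon)$. Averaging the two bounds proves the theorem. $\square$

The proof allows $\delta=256^{-K}$, so the bound of order $1/\varepsilon$ also holds for inputs whose leading singular values are distinct.

## 4. Sharpness of the Lower Bounds

To show that nothing worse can happen, we must control eigenvectors without assuming a gap in $H_*$. We do this by approximating $H_t$, to much higher accuracy than its own gap, by a matrix function that cannot oscillate.

An *exponential polynomial of order at most $M$* is a real function $\sum_jp_j(t)e^{\alpha_jt}$ with real $\alpha_j$ and polynomials $p_j$ satisfying $\sum_j(1+\deg p_j)\le M$. Unless it vanishes identically, it has fewer than $M$ real zeros [13, Part V, Problem 75]. Sums and products of such functions have order bounded in terms of the orders of the operands. The approximation uses Carleman's linearization [4].

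**Lemma 4.1.** *Let $\gamma\in(0,1)$. On $\mathcal G$ the following hold.*

*(a) For every integer $K\ge1$ there is a symmetric matrix $\hat H(t)$ of exponential polynomials of order at most $M$ such that $\|H_t-\hat H(t)\|\le C\gamma^K$ for all $t\ge K$. The constants $M$ and $C$ may depend on $\gamma$, but not on $K$ or on $S\in\mathcal S$.*

*(b) For each fixed input and start, there is a symmetric matrix $\hat H(t)$ of exponential polynomials with $\|H_t-\hat H(t)\|=O(\gamma^t)$ as $t\to\infty$.*

*Proof.* Choose $L\ge1$ with $\sigma^{L+1}<\gamma$. Let $v_t\in\mathbb R^M$ list the monomials of degrees $1,\dots,L$ in the coordinates of $\xi_t$, ordered by degree. Taylor expansion of $F$ gives

$$v_{t+1}=\Lambda v_t+\rho_t,\qquad \|\rho_t\|\le C\sigma^{(L+1)t}.$$

By Lemma 2.1, each monomial is sent to a positive multiple of itself plus terms of higher degree. Thus $\Lambda$ is triangular, with bounded entries and with diagonal in $(0,\sigma]$. Its nonnegative powers are uniformly bounded. By the Jordan form, the entries of $\Lambda^t$ lie in one $M$-dimensional space of exponential polynomials of order at most $M$. For $t\ge K$ we get $v_t=\Lambda^{t-K}v_K+O(\gamma^K)$. The coordinates belonging to $E_t$ give (a), after increasing $M$ by one to include $H_*$.

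For (b), split $\mathbb R^M$ into the invariant subspaces of $\Lambda$ with eigenvalues at least $\gamma$ and less than $\gamma$. The second component of $v_t$ is $O(\gamma^t)$. The first is

$$v_t^+=\Lambda_+^tv_\infty-\sum_{j\ge t}\Lambda_+^{t-j-1}\rho_j^+,\qquad v_\infty=\Lambda_+^{-1}v_1^++\sum_{j\ge1}\Lambda_+^{-j-1}\rho_j^+.$$

Both series converge because $\sigma^{L+1}<\gamma$, and the first is $O(\sigma^{(L+1)t})$. $\square$

We also need a theorem of Rellich [14]; see [1, Theorem 5.1]. Suppose that the coefficients of a monic polynomial are analytic in a real parameter near $0$, and that all its roots are real for each value of the parameter. Then the roots can be chosen analytic near $0$.

**Lemma 4.2.** *Let $\hat H(t)$ be a symmetric $r\times r$ matrix of exponential polynomials of order at most $M$, with simple eigenvalues for at least one $t$. Put $\hat\Pi_i(t)=\Pi_i(\hat H(t))$.*

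*(a) The eigenvalues are simple outside a finite set. Over the rest of $\mathbb R$, the total variation of each $\hat\Pi_i$ is bounded by a constant depending only on $M$ and $r$.*

*(b) As $t\to\infty$, we have $\|\hat\Pi_i(t+1)-\hat\Pi_i(t)\|=O(t^{-2})$, with a constant depending on $\hat H$.*

*Proof.* Fix an entry $(j,l)$. If a symmetric matrix $H$ has characteristic polynomial $\chi$ and simple eigenvalues $\theta_i$, then $\Pi_i(H)=\operatorname{adj}(\theta_iI-H)/\chi'(\theta_i)$. Hence

$$\prod_{i=1}^r\big(y-\Pi_i(H)_{jl}\big)=\frac{\Phi(H,y)}{\Psi(H)},\tag{4.1}$$

where

$$\Phi=\prod_i\big(y\chi'(\theta_i)-\operatorname{adj}(\theta_iI-H)_{jl}\big),\qquad\Psi=\prod_i\chi'(\theta_i).$$

Both products are symmetric in the $\theta_i$. They are therefore polynomials in $y$ and the entries of $H$, of degree bounded in terms of $r$. Also $\Psi(H)\ne0$ exactly when the eigenvalues are simple.

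(a) The function $\Psi(\hat H(t))$ is a nonzero exponential polynomial of bounded order, so it has boundedly many zeros. By (4.1), the same is true of $\Phi(\hat H(t),y)$ for all but at most $r$ values of $y$. Away from the zeros of $\Psi$, the function $\hat\Pi_i(t)_{jl}$ is smooth, has values in $[-1,1]$, and takes almost every value a bounded number of times. Its variation on these intervals is the integral of that number over $[-1,1]$. Each zero of $\Psi$ adds at most $2$.

(b) Write $\hat H(t)=\sum_\alpha C_\alpha(t)e^{\alpha t}$ with symmetric matrix polynomials $C_\alpha$. Separate the two roles of $t$ by setting $\hat H(u,t)=\sum_\alpha C_\alpha(u)e^{\alpha t}$, and expand

$$\Psi(\hat H(u,t))=\sum_\alpha\Psi_\alpha(u)e^{\alpha t},\qquad \Phi(\hat H(u,t),y)=\sum_\alpha\Phi_\alpha(u,y)e^{\alpha t}.$$

Let $\alpha_0$ be the largest exponent with $\Psi_{\alpha_0}\not\equiv0$. Fix a real $u$ with $\Psi_{\alpha_0}(u)\ne0$ and let $t\to\infty$. The quotient (4.1) remains a monic polynomial with all roots in $[-1,1]$, so its coefficients are bounded. As this holds for all but finitely many $u$, we have $\Phi_\alpha\equiv0$ for $\alpha>\alpha_0$. Moreover the limit

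$$\varphi(u,y)=\Phi_{\alpha_0}(u,y)/\Psi_{\alpha_0}(u)$$

is monic in $y$, with all its roots in $[-1,1]$.

The coefficients of $\varphi$ are bounded rational functions of $u$, so they are analytic in $1/u$ near $0$. By Rellich's theorem, the roots are $y_1(1/u),\dots,y_r(1/u)$ with each $y_\ell$ analytic at $0$.

Now put $u=t$. The coefficients of (4.1) differ from those of $\varphi(t,\cdot)$ by exponentially small amounts. So $\varphi(t,\hat\Pi_i(t)_{jl})$ is exponentially small, and $\hat\Pi_i(t)_{jl}$ is exponentially close to one of the numbers $y_\ell(1/t)$. Any two of these functions either coincide or eventually differ by at least a fixed power of $1/t$. By continuity, the same function $y_\ell$ serves for all large $t$. Finally, $y_\ell(1/(t+1))-y_\ell(1/t)=O(t^{-2})$. $\square$

We pass from $\hat H$ back to $H_t$ by Weyl's inequality and the Davis–Kahan theorem [6]. If $\|H'-H\|<\operatorname{gap}(H)/2$, then $H'$ has simple eigenvalues. Whenever both matrices have simple eigenvalues,

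$$\|\Pi_i(H')-\Pi_i(H)\|\le2\|H'-H\|/\operatorname{gap}(H).\tag{4.2}$$

**Theorem 4.3.** *Run Algorithm 1.1 with the column-sum rule.*

*(a) For every input satisfying (1.2), almost surely $e_k+\Delta_k=O(k^{-2})$, with a constant depending on the input and the start.*

*(b) In the setting of Section 3.1, for each $\tau\in(0,1)$ there is $C$, depending only on $\tau$ and $n,m,p,r$, such that*

$$\mathbb P\big(N_\varepsilon\le C\,\mathcal N(\varepsilon,\delta)\big)\ge1-\tau$$

*for all $0<\varepsilon\le1/2$, all $0\le\delta\le1/r$ and all $X\in\mathcal K_\delta$.*

*Proof.* By Lemma 2.2(ii), there is $\gamma_0\in(0,1)$ with

$$\mathbb P\big(\mathcal G\text{ and }\operatorname{gap}(H_t)\le\gamma_0^t\big)\le2^{-t}.\tag{4.3}$$

(a) By the Borel–Cantelli lemma, almost surely on $\mathcal G$ we have $\operatorname{gap}(H_t)>\gamma_0^t$ for all large $t$. Apply Lemma 4.1(b) with $\gamma=\gamma_0/2$. For large integers $t$, the matrix $\hat H(t)$ has simple eigenvalues, and (4.2) gives $\|\Pi_i(H_t)-\hat\Pi_i(t)\|=O(2^{-t})$. By Lemma 4.2(b), $\beta_t=O(t^{-2})$. The claim follows from (2.6).

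(b) Let $\mathcal S$ be the set of spectra of $\mathcal K_0$, and take $\mathcal G$ with probability at least $1-\tau/2$. If $\delta>0$, then $\operatorname{gap}(H_*)\ge c\delta$, so (4.2) gives $\beta_t\le C\sigma^t/\delta$ on $\mathcal G$. By (2.6), $N_\varepsilon\le C\log(1/(\varepsilon\delta))$.

It remains to prove $N_\varepsilon\le C/\varepsilon$. Let $K$ be a sufficiently large integer, with $2^{1-K}\le\tau/2$. By (4.3), with probability at least $1-\tau$, the event $\mathcal G$ occurs and $\operatorname{gap}(H_t)>\gamma_0^{2K}$ for all $K\le t\le2K$. Apply Lemma 4.1(a) with $\gamma=\gamma_0^2/2$. At all these times $\hat H(t)$ has simple eigenvalues, and $\|\Pi_i(H_t)-\hat\Pi_i(t)\|\le C2^{-K}$. By Lemma 4.2(a),

$$\sum_{t=K}^{2K-1}\beta_t\le C+CK2^{-K}\le C'.$$

Hence some $k\le K$ with $2k-3\ge K$ has $\beta_{2k-3}+\beta_{2k-2}+\beta_{2k-1}\le C/K$. For this $k$, (2.6) gives $e_k+\Delta_k\le C/K$. Take $K=\lceil C''/\varepsilon\rceil$ with $C''$ large. $\square$

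Thus the worst stopping time for a fixed input is of order $\varepsilon^{-1/2}$, while the worst case over $\mathcal K_0$ is of order $\varepsilon^{-1}$. In both senses the column-sum rule is optimal, up to constants, among all ways of choosing signs.

## 5. Effect of a Missing Entry

So far the error in $AB^\top$ has had no influence on later iterations. In matrix completion it does, because the product fills in the missing entries. Let $\Omega$ be the set of observed entries, let $P_\Omega$ set all other entries to zero, and consider

$$\min_Z\ \tfrac12\|P_\Omega(X-Z)\|_F^2+\lambda\|Z\|_*.\tag{5.1}$$

We use the loop of softImpute-ALS as displayed in [9, Algorithm 3.1], with a free choice of signs in each SVD. It stores $Z=Q\Sigma\tilde Q^\top$, starting from $Q=U_0$, $\Sigma=I$ and $\tilde Q=0$. Before each half-step it forms $\hat X=P_\Omega(X-Z)+Z$. It then alternates between the updates

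$$\begin{aligned}\hat X^\top Qf(\Sigma)&=\tilde Q_+\Sigma_+R^\top,&\qquad(\Sigma,\tilde Q)&\leftarrow(\Sigma_+,\tilde Q_+),\\ \hat X\tilde Qf(\Sigma)&=Q_+\Sigma_+R^\top,&\qquad(Q,\Sigma)&\leftarrow(Q_+,\Sigma_+),\end{aligned}\tag{5.2}$$

where the right sides are SVDs. Let $Z_t$ be the product after $t$ half-steps. As in Algorithm 1.1, the matrix $R$ is discarded. The descent theorems of [9] concern updates that preserve the product of the ridge factors, so they do not conflict with what follows.

Let $r=2$. Suppose that entry $(1,2)$ is missing and that entries $(1,1)$, $(2,1)$, $(2,2)$ are observed. Take

$$X_{11}=s_1>X_{22}=s_2>\lambda,\qquad\text{all other observed entries zero},\tag{5.3}$$

and put $d_i=s_i-\lambda$. We identify $2\times2$ matrices with their paddings by zeros.

The matrix $Z_*=\operatorname{diag}(d_1,d_2)$ solves (5.1), because its residual is $\lambda$ times a subgradient of the nuclear norm at $Z_*$. By strict convexity of the quadratic term, any minimizer $Z$ has the same observed entries, and hence $\|Z\|_*=d_1+d_2=Z_{11}+Z_{22}$. This equality forces $Z$ to be symmetric and supported on the leading block. So $Z_*$ is the only minimizer.

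If $Z$ has rank two and is near $Z_*$, then $Q$ and $\tilde Q$ are near a common sign matrix $W$. The updated factor is near some sign matrix $W'$. Then $R$ is near $WW'$, and the new product is near $\operatorname{diag}(d_1,d_2)WW'$. Only $W'=W$ keeps the product near $Z_*$, and the column-sum rule makes this choice. With it, a full iteration is an analytic map $\mathcal F$ on the rank-two matrices near $Z_*$. This map fixes $Z_*$ and preserves the set of $2\times2$ matrices.

To describe its derivative, put $f_i=d_i/s_i$ and

$$g=\frac{d_1^3d_2^3}{s_1s_2(d_1^2-d_2^2)^2},\qquad \kappa=\frac{\lambda(f_1+f_2)}{d_1+d_2},\qquad u=\frac{\lambda f_1f_2}{d_1+d_2},\qquad \eta=(1-\kappa)(\kappa-u).$$

Since $0<u<\kappa<1$, we have $\eta>0$.

**Lemma 5.1.** *On $2\times2$ matrices, the derivative of $\mathcal F$ at $Z_*$ has three eigenvalues in $(0,1)$ and one negative eigenvalue. The negative eigenvalue is less than $-1$ if $g>1-\eta/2$, and greater than $-1$ if $g<1-\eta/2$.*

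*Proof.* Write $Z=Q\operatorname{diag}(\sigma_1,\sigma_2)\tilde Q^\top$, with $Q$ and $\tilde Q$ the rotations by small angles $\phi$ and $\psi$. The imputed entry is $y=Z_{12}$, which equals $d_1\psi-d_2\phi$ to first order, and

$$\hat X=\hat X(y)=\begin{pmatrix}s_1&y\\0&s_2\end{pmatrix}.$$

The first half-step diagonalizes $\hat X^\top Qf(\Sigma)^2Q^\top\hat X$. To first order, its diagonal entries are $s_i^2f(\sigma_i)^2$, and its off-diagonal entry is $s_1s_2(f_1^2-f_2^2)\phi+d_1f_1y$. The second half-step is similar. So a full iteration multiplies $\sigma_i-d_i$ by $(\lambda/s_i)^2$. Using $s_1s_2(f_1-f_2)=\lambda(d_1-d_2)$, and putting $p_i=d_if_i/(d_1^2-d_2^2)$, we find for the angles

$$\psi_+=\kappa\phi+p_1(d_1\psi-d_2\phi),\qquad \phi_+=\kappa\psi_++p_2(d_1\psi_+-d_2\phi).$$

This linear map has determinant $-p_1p_2d_1d_2=-g$. Direct substitution gives $p_1d_2-p_2d_1=u$ and $p_1d_1-p_2d_2=1-\kappa+u$. Its trace is therefore

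$$\kappa^2-\kappa u-g+(1-\kappa+u)=1-g-\eta,$$

and its characteristic polynomial is $\chi(\zeta)=(\zeta-1)(\zeta+g)+\eta\zeta$. The claim follows from $\chi(1)=\eta>0$, $\chi(0)=-g<0$ and $\chi(-1)=2-2g-\eta$. $\square$

The singular values need not be especially close. For $(s_1,s_2,\lambda)=(5,4,1)$ we have $g=432/245>1$. As $\lambda\to0$, the condition for instability becomes

$$\frac{s_1}{s_2}<\frac{1+\sqrt5}{2}.$$

Instability alone does not rule out convergence, since the special start, or a clever sequence of signs, might place an iterate on the stable manifold. The next theorem excludes both possibilities.

**Theorem 5.2.** *Let $r=2$, $n\ge4$ and $m\ge2$. Let $(1,2)$ be the only missing entry, and let the data be (5.3) with $g>1-\eta/2$. There is $c>0$ such that, almost surely, every choice of signs in (5.2) gives*

$$\limsup_{t\to\infty}\|Z_t-Z_*\|\ge c.$$

*Proof.* The filled-in matrix is always supported on the leading $2\times2$ block. Hence every updated factor is a $2\times2$ orthogonal matrix, and $Z_t$ is $2\times2$ for $t\ge2$. Let $y_t=(Z_t)_{12}$. Let $M_t$ be $\tilde Q\Sigma\tilde Q^\top$ for odd $t$, and $Q\Sigma Q^\top$ for even $t$. We first prove the following statement by induction on $t\ge1$.

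> For every Borel null set $\mathcal E\subset\mathbb R^4$, almost surely no choice of signs gives $(M_t,y_t)\in\mathcal E$.

Let $C_0$ be the top $2\times2$ block of $U_0$. Since $n\ge4$, it has a density, and its law is invariant under right multiplication by orthogonal matrices. The first half-step gives the polar decomposition $\hat X(0)C_0=(1+\lambda)M_1P$. So $M_1$ has a density, and $P$ is a uniformly random orthogonal matrix independent of $M_1$. Given $M_1$ with distinct eigenvalues, there are four choices of $\tilde Q$. For each of them,

$$y_1=(1+\lambda)\big(\hat X(0)^{-1}M_1P\,\Sigma\tilde Q^\top\big)_{12}$$

has the form $a^\top Pb$ with fixed nonzero vectors $a,b$, and so has a density. This proves the case $t=1$.

For the inductive step, it suffices to show that the pairs $(M,y)$ with some successor in $\mathcal E$ form a null set. Consider the first update in (5.2), for which

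$$M_+^2=\hat X(y)^\top f(M)^2\hat X(y).$$

The map $(M,y)\mapsto(M_+,y)$ is a diffeomorphism onto an open set, so we may use $(M_+,y)$ as coordinates. For almost every $M_+$, the eigenvalues are distinct and the slice of $\mathcal E$ over $M_+$ is null. Fix such an $M_+$.

The new imputed entry is $y_+=(Qw)_1$, where $w$ is the second column of $\Sigma_+\tilde Q_+^\top$ and is one of four fixed nonzero vectors. The columns of $Q$ are eigenvectors of

$$J(y)=f(M)^2=\hat X(y)^{-\top}M_+^2\hat X(y)^{-1}.$$

The entries $J_{11},J_{12},J_{22}$ are polynomials in $y$ of degrees exactly $0,1,2$. On either side of the zero of $J_{12}$, the eigenvector angle $\phi$ is analytic in $y$. It is not constant, because $\cot2\phi=(J_{11}-J_{22})/(2J_{12})$ is a nonconstant rational function. So each possible value $y_+=\pm w_1\cos\phi\pm w_2\sin\phi$ is a nonconstant analytic function of $y$ on each of the two half-lines. The preimage of a null set under such a function is null, and Fubini's theorem completes the step.

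The second update in (5.2) reduces to the first by transposing and exchanging the indices $1$ and $2$. This only exchanges $s_1$ and $s_2$ in $\hat X(y)$. The induction is complete.

By Lemma 5.1, on $2\times2$ matrices $\mathcal F$ is a local diffeomorphism with a hyperbolic fixed point at $Z_*$ and one unstable direction. By the stable manifold theorem [15], every orbit that stays in a sufficiently small neighborhood of $Z_*$ lies in a three-dimensional submanifold $\mathcal W$. Choose $c$ small. If $\limsup\|Z_t-Z_*\|<c$, then the signs are eventually those that define $\mathcal F$, and so $Z_t\in\mathcal W$ for some even $t\ge2$.

For such $t$, the pair $(M_t,y_t)$ is the image of $Z_t$ under the smooth map $Z\mapsto((ZZ^\top)^{1/2},Z_{12})$. The image of $\mathcal W$ is a null set. By the statement proved above, almost surely no choice of signs reaches it at any time. $\square$

The instability is not tied to this particular pattern or to the zeros in the data.

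**Corollary 5.3.** *Suppose that some $2\times2$ submatrix has exactly one missing entry. For every $\lambda>0$ there is a nonempty open set of observed data on which every minimizer of (5.1) has rank two and is a linearly unstable fixed point of (5.2), run with $r=2$ and the column-sum rule.*

*Proof.* Permute rows and columns so that (5.3) applies, and take $s_1=5\lambda$ and $s_2=4\lambda$. By Lemma 5.1, the derivative of $\mathcal F$ at $Z_*$ has spectral radius greater than one.

Since $Z_*$ is unique and (5.1) is coercive, every minimizer $Z$ for nearby data is near $Z_*$. A minimizer is the soft-thresholded SVD of its own filled-in matrix [11], and that matrix is near $\operatorname{diag}(5\lambda,4\lambda)$. So $Z$ has rank two, has distinct nonzero singular values, and is fixed by both half-steps. The map $\mathcal F$ is jointly analytic in $Z$ and the data, so the spectral radius remains greater than one. $\square$

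The hypothesis fails only when any two rows are observed on identical or disjoint sets of columns.

## 6. Conclusions and Future Work

Under (1.2), the sign rule of [12] almost surely converges at the rate $k^{-2}$ or faster, and this exponent cannot be improved by any choice of signs. On the class $\mathcal K_\delta$, its worst-case cost is of order $\min\{1/\varepsilon,\log(1/(\varepsilon\delta))\}$, which is also the best that signs allow. With one missing entry, sign correction can fail to converge to the minimizer at all. For complete data, Remark 2.4 shows that multiplying the other factor by the whole matrix $R$ restores a uniform linear rate for the product. Convergence should then be tested on the product rather than on the factors.

Several questions remain. The lower bounds of Section 3 follow exponentially small splittings of the computed singular values. In floating point these eventually fall below the rounding error, after which the behavior depends on the SVD routine. The instability in Section 5 involves no such small quantity. We have not tracked how the constants depend on the dimensions, and Theorem 4.3 does not cover orthonormal starts when $\operatorname{rank}X>n-r$. Finally, it would be useful to know for which ranks the instability of Corollary 5.3 is typical under random sampling.
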